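\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Frequentist Coverage of Bayesian Adaptive Testing under the Rasch Model:\\
Confidence Regions within a Constant Factor of Credible Size for Every Known Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks how much a Bayesian credible set must be enlarged to be valid for every test-taker in an adaptive test. Its coverage can be close to zero when items and test length are chosen adaptively, and confidence sequences repair this at a cost that grows with the test length. We show that no such growth is needed when the selection and stopping rules are known. We work under the Rasch model, with ability in a bounded interval and a prior density bounded above and away from zero. For every design and every $\alpha\le0.1$, we construct a small perturbation of the prior and highest posterior density regions for it. The regions have credibility at least $1-\alpha$, and finite-sample coverage at least $1-\alpha$ at every ability. For every response pattern, their total length is at most $1+K\log\log(1/\alpha)/\log(1/\alpha)$ times that of the shortest credible set under the original prior. The constant $K$ does not depend on the item bank, the design or the test length, and the order of the excess is optimal as $\alpha\to0$. The regions may be disconnected; intervals attain the same bound on average over the prior. The bound on regions extends to volumes in multidimensional models with finitely many loading directions. With two traits, arbitrary bounded loadings and at most $J$ items, the volume factor is $O((\log\log J)^2)$.
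\end{abstract}

\section{Introduction}

Computerized adaptive testing (CAT) uses Item Response Theory to choose each item, and often the length of the test, from the responses observed so far. Bayesian methods are convenient here because the posterior distribution has the same form however these choices are made (van der Linden, 1998). A test-taker, however, has one fixed ability and is not a draw from the prior. Yang, Wei and Chen (2024) therefore sought frequentist guarantees for Bayesian scoring under arbitrary item selection in the Rasch model. They studied consistency, and argued that a guarantee for every fixed item sequence carries over to every selection rule.

The same question is more pressing for the interval reported with the score, and there no such transfer is available. The selected items carry information about earlier responses, so conditioning on them changes the distribution of those responses. In fact, a suitable stopping rule makes a 95\% credible interval miss a given ability almost always (Armitage, 1961). The general remedy is a confidence sequence, which is valid under all designs at once. After $J$ informative items it is wider than the credible interval by a factor of order $\sqrt{\log\log J}$, and the law of the iterated logarithm makes this cost appear unavoidable.

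This study shows that the cost can be avoided by a tester who knows the design. We assume a bounded parameter space and a prior density bounded above and away from zero. Theorems \ref{general} and \ref{main} state the main results. For every selection rule and stopping rule, there is a prior close to the given one with highest posterior density (HPD) regions that are both $1-\alpha$ credible regions and $1-\alpha$ confidence regions. With one trait and $\alpha\le0.1$, they satisfy
\begin{equation}\label{headline}
\frac{\text{total length of the region}}{\text{length of the shortest credible set under the given prior}}
\le 1+K\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)}
\end{equation}
for \emph{every} possible response pattern. The constant $K$ depends only on the ratio of the largest to the smallest prior density and on the permitted change in the prior. We need no large-sample approximation, no stability of the information and no bound on the item difficulties.

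The same bound holds for volumes when there are several traits and finitely many loading directions, with $K$ depending also on the numbers of traits and directions. This case includes the multidimensional Rasch model and Bernoulli bandits run by any known algorithm.

The regions escape the iterated logarithm because they need not be connected. Each consists of a likelihood region of nearly the usual size and a small additional set, which protects the abilities that the design treats badly. If an interval is required, Theorem \ref{interval} gives one that is valid at every ability and satisfies \eqref{headline} on average over any population with a bounded density. Theorem \ref{lower} shows that the order of the excess in \eqref{headline} is optimal as $\alpha\to0$. Proposition \ref{blind} shows that no bounded factor is possible if the design is ignored.

\subsection{Literature Review}

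Large-sample intervals for adaptive tests are usually justified by showing that the information stabilizes, following Lai and Wei (1982). Chang and Ying (2009) did so for the maximum information method, and Lee and Li (2026) for a multidimensional A-optimal rule. Du, Nair and Janson (2025) proved Bernstein--von Mises theorems without stability and observed that the credible sets can nevertheless be invalid. They asked whether the prior can be chosen from the data so that Bayesian inference is always asymptotically valid. We answer a version of this question for the models above. Our prior depends on the design rather than the data, our regions have credibility at least (not exactly) $1-\alpha$, and validity holds in finite samples.

Confidence sequences go back to Robbins (1970); see Howard et al.\ (2021). With several parameters, the ellipsoids of Abbasi-Yadkori, P\'al and Szepesv\'ari (2011) have squared radius of order $d\log J$. Lattimore (2023) showed in continuous time that this radius cannot be improved in general. Intervals tailored to particular stopping rules were developed by Siegmund (1978) and Woodroofe (1992), among others.

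Closest to our work are M\"uller and Norets (2016), who used a fixed point argument to find priors whose credible sets have frequentist coverage. The idea of repairing coverage through the prior is theirs. Pratt (1961) and Evans, Hansen and Stark (2005) studied confidence sets of smallest expected measure in a given experiment. To our knowledge, a bound on the realized size that holds uniformly over adaptive designs is new. Its proof uses three tools from harmonic analysis: maximal inequalities, the embedding of Carleson (1962), and the iteration of Rubio de Francia (1984).

Section 2 introduces the model and the existing regions. Section 3 constructs the prior. Section 4 proves the coverage and size guarantees, Section 5 gives the lower bounds, and Section 6 concludes.

\section{Model and existing interval methods}

\subsection{Model Setup}

A test-taker has ability $\theta\in\Theta\subset\R^d$. The response $X\in\{0,1\}$ to an item with loading $a\in\R^d$ and difficulty $b\in\R$ satisfies
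\[
P(X=1\mid\theta,a,b)=G(a\cdot\theta-b),\qquad G(s)=\frac{e^s}{1+e^s},
\]
independently of the past. The Rasch model is the case $d=1$, $a=1$. In the multidimensional Rasch model the loadings come from a fixed finite set (Adams, Wilson and Wang, 1997). A Bernoulli bandit is the case in which the loadings are coordinate vectors and $\theta$ is the vector of log-odds.

A \emph{design} decides after each response whether to stop and, if not, which item to give next. It may use all earlier items and responses, and may randomize among countably many choices, but it has no other access to $\theta$. We assume that it stops with probability one. The \emph{record} $H$ is the final list of items and responses. The possible records form a countable set, and the probability of the record $h$ is
\[
L_h(\theta)=P_\theta(H=h)=c_h\prod_j G(a_j\cdot\theta-b_j)^{x_j}\{1-G(a_j\cdot\theta-b_j)\}^{1-x_j},
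\]
where $c_h>0$ accounts for the randomization. Each $L_h$ is positive, continuous and log-concave, and
\begin{equation}\label{unity}
\sum_h L_h(\theta)=1\qquad\text{for all }\theta\in\Theta.
\end{equation}
Theorems \ref{general} and \ref{interval} use no other property of the model.

\subsection{Likelihood regions and credible sets}

Let $\Theta$ be compact and convex. Let $\hat\theta_h$ maximize $L_h$ over $\Theta$, and put $L_h^*=L_h(\hat\theta_h)$. The likelihood regions are the convex sets
\[
D_h(s)=\{\theta\in\Theta:\Delta_h(\theta)\le s\},\qquad \Delta_h(\theta)=\log\frac{L_h^*}{L_h(\theta)}.
\]
We write $|\cdot|$ for the Lebesgue measure of a set, and $v_h=|D_h(1)|$. Throughout,
\[
0<\alpha\le0.1,\qquad \ell=\log(1/\alpha).
\]
Given a prior density $\pi$, the posterior density is proportional to $\pi L_h$. Let $B_h$ be a set of smallest volume with posterior probability at least $1-\alpha$. This usual credible set is our benchmark for size.

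A family of Borel sets $(C_h)$ is \emph{valid} if
\[
P_\theta(\theta\in C_H)\ge1-\alpha\qquad\text{for every }\theta\in\Theta.
\]
In a long and regular fixed test, $B_h$ is close to $D_h(s)$ with $2s$ the usual chi-squared quantile, so that $s=\ell+O(\log\ell)$. Confidence sequences raise this threshold by a term that grows with the amount of information.

\section{A design-dependent prior for the coverage problem}

An ability that is covered too rarely can be protected by raising its prior density, which moves it into more HPD regions. If the regions are to stay small, this pushes other abilities out, and their prior density must be raised in turn. We define this process so that the total increase is summable.

We work with the square root $f$ of an unnormalized prior density. For $f\ge0$, define the maximal function
\[
Mf(\theta)=\sup\left\{\frac1{|D_h(k)|}\int_{D_h(k)}f:\ h\text{ a record},\ k\in\{1,2,\dots\},\ \theta\in D_h(k)\right\}.
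\]
Let $\Lambda\ge1$ be a bound for the norm of $M$ on $L^2(\Theta)$. With one trait, $\Lambda=3$ works for every design. Given a tolerance $\eps\in(0,1)$, the procedure is as follows.

\begin{enumerate}
\item Let $t$ be the smallest integer such that $t\ge4d$ and
\begin{equation}\label{t}
6400\,\Lambda^2\,t^{3d+2}e^{-t}\le\eps^2\alpha.
\end{equation}
\item For each record, measure the tail of $f\sqrt{L_h}$ and define a cutoff:
\[
q_h(f)=\int_{\Theta\setminus D_h(t)}f\sqrt{L_h},\qquad r_h(f)=\frac{t\,q_h(f)}{v_h}.
\]
\item Define $Tf=T_1f+T_2f+\dfrac{\eps}{4\Lambda}Mf$, where
\[
T_1f=\Big(\frac1\alpha\sum_h r_h(f)^2\,\one_{D_h(t)}\Big)^{1/2},\qquad
T_2f=\frac1\alpha\sum_h r_h(f)\sqrt{L_h}\,\one_{\Theta\setminus D_h(t)}.
\]
\item Start from $f_0=\sqrt\pi$ and iterate $f_{n+1}=\sqrt\pi+Tf_n$. Let $f_*$ be the pointwise limit.
\item Use the prior $\pi_*=f_*^2/\int f_*^2$. After the record $h$, report
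\begin{equation}\label{region}
C_h=\{\theta\in\Theta: f_*(\theta)\sqrt{L_h(\theta)}\ge r_h(f_*)\}.
\end{equation}
\end{enumerate}

The set $C_h$ is an upper level set of $\pi_*L_h$, so it is an HPD region for $\pi_*$. The function $f_*$ is defined at every point and may be infinite on a null set. The prior $\pi_*$ depends on $\pi$, $\alpha$, $\eps$ and the design, and is fixed before the test begins.

\section{Coverage of Bayesian Regions under Adaptive Testing}

The main difficulty is that an arbitrary design gives no uniform control of the distribution of $\Delta_H(\theta)$ at a given $\theta$. We work instead with \eqref{unity}, which says that the central parts of the likelihoods cannot overlap much. A maximal inequality turns this into a bound on their tails that holds for all priors at once. We use two assumptions.

\begin{assumption}\label{prior}
The parameter space $\Theta$ is a product of $d$ compact intervals of positive length. The prior density satisfies $0<\sup_\Theta\pi\le R\inf_\Theta\pi$ for some finite $R$.
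\end{assumption}

\begin{assumption}\label{maximal}
There is a finite $\Lambda\ge1$ such that $\|Mf\|\le\Lambda\|f\|$ for all nonnegative $f\in L^2(\Theta)$.
\end{assumption}

Assumption \ref{maximal} holds for every design in each setting of Theorem \ref{main}. We also use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the norm of $L^2(\Theta)$ under Lebesgue measure. An integral without a domain is over $\Theta$.
\item $A_h(f)=\sup_{k\ge t}|D_h(k)|^{-1}\int_{D_h(k)}f$, where $k$ runs over integers. Thus $A_h(f)\le Mf(\theta)$ for every $\theta\in D_h(t)$.
\item $\beta=100\Lambda^2t^{2d}e^{-t}$. Condition \eqref{t} then reads $t^{d+2}\beta/\alpha\le\eps^2/64$.
\item $K$ is a constant that may change from line to line.
\end{itemize}

Lemma \ref{shape} collects the consequences of log-concavity, and Lemma \ref{tails} is the bound on the tails.

\begin{lemma}\label{shape}
Suppose Assumption \ref{prior} holds. For every record $h$:
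\begin{enumerate}[(i)]
\item $|D_h(s')|\le(s'/s)^d|D_h(s)|$ for $0<s\le s'$;
\item $e^{-1}L_h^*v_h\le\int_{D_h(1)}L_h\le\int L_h\le(1+d!)L_h^*v_h$;
\item $|D_h(s)|\le(1+K\log\ell/\ell)(s/\ell)^d|B_h|$ for $s\ge\ell$, where $K$ depends only on $d$ and $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Delta_h$ is convex and vanishes at $\hat\theta_h$. Shrinking $D_h(s')$ toward $\hat\theta_h$ by the factor $s/s'$ therefore gives a subset of $D_h(s)$, which proves (i). The first two inequalities in (ii) are immediate. The last follows from
\[
\int L_h=L_h^*\int_0^\infty e^{-s}|D_h(s)|\,ds\quad\text{and}\quad |D_h(s)|\le(1+s^d)v_h.
\]

For (iii), put $K_0=eR(1+d!)$. By (ii), the posterior density lies between $e^{-\Delta_h}/(K_0v_h)$ and $K_0/v_h$. The upper bound gives $|B_h|\ge v_h/(2K_0)$. The lower bound then gives, for any $u>0$,
\[
|D_h(u)\setminus B_h|\le\alpha e^uK_0v_h\le2K_0^2\alpha e^u|B_h|.
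\]
Take $u=\ell-\log\ell\ge\ell/2$. Then $|D_h(u)|\le(1+2K_0^2/\ell)|B_h|$. Now apply (i) and $\ell/u\le1+2\log\ell/\ell$.
\end{proof}

\begin{lemma}\label{tails}
Suppose Assumptions \ref{prior} and \ref{maximal} hold, and let $f\ge0$ be in $L^2(\Theta)$. For every record $h$,
\begin{align}
q_h(f)&\le6t^de^{-t/2}\sqrt{L_h^*}\,v_hA_h(f),\label{q1}\\
q_h(f)^2/v_h&\le\beta\Lambda^{-2}\int L_h\,(Mf)^2.\label{q2}
\end{align}
Consequently,
\begin{equation}\label{q3}
\sum_h q_h(f)^2/v_h\le\beta\|f\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Split $\Theta\setminus D_h(t)$ into the shells $\{k<\Delta_h\le k+1\}$ with $k\ge t$. By Lemma \ref{shape}(i),
\[
q_h(f)\le\sqrt{L_h^*}\sum_{k\ge t}e^{-k/2}\int_{D_h(k+1)}f
\le\sqrt{L_h^*}\,v_hA_h(f)\sum_{k\ge t}(k+1)^de^{-k/2}.
\]
Since $t\ge4d$, the first term of the last sum is at most $e^{1/4}t^de^{-t/2}$, and each later term is at most $e^{-1/4}$ times its predecessor. As $e^{1/4}/(1-e^{-1/4})<6$, this proves \eqref{q1}.

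On $D_h(1)$ we have $L_h^*\le eL_h$ and $A_h(f)\le Mf$. Hence
\[
L_h^*v_hA_h(f)^2\le e\int L_h\,(Mf)^2.
\]
Squaring \eqref{q1} and using $36e<100$ gives \eqref{q2}. Summing \eqref{q2} over $h$, and using \eqref{unity} and Assumption \ref{maximal}, gives \eqref{q3}.
\end{proof}

Theorem \ref{general} shows that the procedure of Section 3 converges and describes its regions.

\begin{theorem}\label{general}
Suppose Assumptions \ref{prior} and \ref{maximal} hold. Then $\pi_*$ is a probability density with $\pi_*\ge(1-\eps)\pi$, and the regions \eqref{region} have the following properties.
\begin{enumerate}[(i)]
\item $P_\theta(\theta\in C_H)\ge1-\alpha$ for every $\theta\in\Theta$.
\item For every record, $C_h$ has posterior probability at least $1-\alpha$ under the prior $\pi_*$.
\item For every record, $D_h(\ell)\subset C_h$ and $|C_h\setminus D_h(t)|\le v_h/t$.
\end{enumerate}
\end{theorem}

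\begin{proof}
\emph{Convergence.} Let $f,g\ge0$ be in $L^2(\Theta)$. By $|D_h(t)|\le t^dv_h$ and \eqref{q3},
\[
\|T_1f\|^2\le\frac{t^{d+2}}\alpha\sum_h\frac{q_h(f)^2}{v_h}\le\frac{\eps^2}{64}\|f\|^2.
\]
By the Cauchy--Schwarz inequality and \eqref{q3},
\[
\int g\,T_2f=\frac t\alpha\sum_h\frac{q_h(f)q_h(g)}{v_h}\le\frac{t\beta}\alpha\|f\|\|g\|\le\frac{\eps^2}{64}\|f\|\|g\|.
\]
Therefore
\[
\|Tf\|\le\Big(\frac\eps8+\frac{\eps^2}{64}+\frac\eps4\Big)\|f\|\le\frac\eps2\|f\|.
\]
The map $T$ preserves order, so $f_n$ increases at every point. By induction, $\|f_n\|\le(1-\eps/2)^{-1}$. By monotone convergence, $f_*$ obeys the same bound, and $T$ commutes with the increasing limit. Hence
\begin{equation}\label{fixed}
f_*=\sqrt\pi+T_1f_*+T_2f_*+\frac\eps{4\Lambda}Mf_*\qquad\text{at every point of }\Theta.
\end{equation}
In particular, $\pi_*\ge(1-\eps/2)^2\pi\ge(1-\eps)\pi$. From now on, $q_h$, $r_h$ and $A_h$ are evaluated at $f_*$.

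\emph{Coverage.} Fix $\theta$. If $f_*(\theta)=\infty$, then $\theta$ belongs to every $C_h$. Otherwise, $\theta\notin C_h$ means that $\sqrt{L_h(\theta)}<r_h/f_*(\theta)$. This implies both
\[
L_h(\theta)\le\frac{r_h^2}{f_*(\theta)^2}\qquad\text{and}\qquad L_h(\theta)\le\frac{r_h\sqrt{L_h(\theta)}}{f_*(\theta)}.
\]
Use the first bound for the records with $\theta\in D_h(t)$ and the second for the others. This gives
\[
P_\theta(\theta\notin C_H)=\sum_{h:\,\theta\notin C_h}L_h(\theta)
\le\alpha\left(\frac{T_1f_*(\theta)}{f_*(\theta)}\right)^2+\alpha\,\frac{T_2f_*(\theta)}{f_*(\theta)}.
\]
By \eqref{fixed}, the two ratios sum to at most one. The right side is therefore at most $\alpha$.

\emph{Credibility.} Outside $C_h$ we have $f_*\sqrt{L_h}<r_h$. Splitting at $D_h(t)$ as before,
\[
\int_{\Theta\setminus C_h}f_*^2L_h\le r_h^2|D_h(t)|+r_hq_h\le2t^{d+2}q_h^2/v_h.
\]
By \eqref{fixed}, $Mf_*\le4\Lambda f_*/\eps$. By \eqref{q2}, the right side is thus at most
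\[
\frac{32\,t^{d+2}\beta}{\eps^2}\int f_*^2L_h\le\frac\alpha2\int f_*^2L_h,
\]
which proves (ii).

\emph{Size.} Condition \eqref{t} implies $\ell\le t$. For $\theta\in D_h(\ell)$ we therefore have $f_*(\theta)\ge\eps A_h/(4\Lambda)$. By \eqref{t} and \eqref{q1},
\[
f_*(\theta)\sqrt{L_h(\theta)}\ge\frac{\eps\sqrt\alpha}{4\Lambda}\sqrt{L_h^*}\,A_h\ge6t^{d+1}e^{-t/2}\sqrt{L_h^*}\,A_h\ge r_h.
\]
Thus $D_h(\ell)\subset C_h$. If $q_h>0$, Markov's inequality gives $|C_h\setminus D_h(t)|\le q_h/r_h=v_h/t$. If $q_h=0$, then $\Theta\setminus D_h(t)$ is a null set and the same bound holds.
\end{proof}

The design enters the threshold $t$ only through $\Lambda$, and $\Lambda$ depends only on the shapes of the likelihood regions. With one trait they are intervals, whatever the design does. This leads to the main result.

\begin{theorem}\label{main}
Suppose Assumption \ref{prior} holds, $\alpha\le0.1$ and $\eps\in(0,1)$. In each case below, Assumption \ref{maximal} holds for every design. For a suitable $\Lambda$, the valid HPD regions of Theorem \ref{general} satisfy the stated bound for every record $h$.
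\begin{enumerate}[(a)]
\item If $d=1$, then
\begin{equation}\label{ratio}
|C_h|\le\Big(1+K\frac{\log\ell}\ell\Big)|B_h|,
\end{equation}
where $K$ depends only on $R$ and $\eps$.
\item If every loading is a multiple of one of $m$ fixed vectors, then \eqref{ratio} holds with $K$ depending only on $R$, $\eps$, $d$ and $m$.
\item If $d=2$, all loadings have norm at most one, and the test has at most $J\ge3$ items, then
\[
t\le\ell+K(\log\ell+\log\log J),\qquad
|C_h|\le\Big(1+K\frac{\log\ell+\log\log J}\ell\Big)^2|B_h|,
\]
where $K$ depends only on $R$, $\eps$ and $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{norms} in Appendix \ref{proofs} verifies Assumption \ref{maximal}. It gives $\Lambda=3$ in case (a), $\Lambda=\{3d(m+d)^3\}^d$ in case (b), and $\Lambda=K(\log J)^{3/2}$ in case (c).

We use an elementary fact. For each $p\ge1$ there is a constant $K_p$ such that
\begin{equation}\label{solve}
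(2+s)^pe^{-s}\le e^{-u}\qquad\text{whenever }u\ge2\text{ and }s\ge u+K_p\log u.
\end{equation}
With $p=3d+2$ and $u=\ell+\log(6400\Lambda^2/\eps^2)$, it gives $t\le\ell+K\log(\Lambda\ell/\eps)$, where $K$ depends only on $d$. By Theorem \ref{general}(iii) and Lemma \ref{shape}(iii),
\[
|C_h|\le\Big(1+\frac1t\Big)|D_h(t)|\le\Big(1+K\frac{\log(\Lambda\ell/\eps)}\ell\Big)^d|B_h|,
\]
with $K$ depending only on $d$ and $R$. Insert the three values of $\Lamb[…]

Since $0.8<\log\ell<\ell$, inserting the three values of $\Lambda$ gives the stated bounds.
\end{proof}

A testing program may prefer to report an interval. The next theorem chooses the threshold of a likelihood interval separately for each record. The threshold is raised when many records with wider likelihoods lie nearby.

\begin{theorem}\label{interval}
Suppose $d=1$, Assumption \ref{prior} holds and $\alpha\le0.1$. For every design there are thresholds $t_h\ge\ell$, not depending on $\pi$, such that the intervals $D_h(t_h)$ are valid. If ability is drawn from any density bounded by $R'/|\Theta|$, then
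\[
E\left[\frac{|D_H(t_H)|}{|B_H|}\right]\le1+K\frac{\log\ell}\ell,
\]
where $K$ depends only on $R$ and $R'$. For the density $\pi$ itself, one may take $R'=R$.
\end{theorem}

\begin{proof}
Define
\[
g_h(\theta)=\frac{L_h^*}{(1+|\theta-\hat\theta_h|/v_h)^2},\qquad
\Gamma_h=\sum_{h':\,v_{h'}\ge v_h}g_{h'},\qquad \Gamma=\sum_{h'}g_{h'},
\]
and put $W_h=\Gamma_h(\hat\theta_h)$. By Lemma \ref{shape}(ii) and \eqref{unity},
\[
\int\Gamma\le2\sum_hL_h^*v_h\le2e|\Theta|.
\]
If $v_{h'}\ge v_h$, the ratio $g_{h'}(\theta)/g_{h'}(\hat\theta_h)$ and its reciprocal are both at most $(1+|\theta-\hat\theta_h|/v_h)^2$. In particular, $W_h\le4\Gamma$ on $D_h(1)$, so $W_h$ is finite. Convexity of $\Delta_h$ gives $|\theta-\hat\theta_h|\le v_h(1+\Delta_h(\theta))$. Therefore
\begin{equation}\label{g}
L_h^*\le(2+\Delta_h)^2g_h,\qquad 1+\Gamma_h\le(2+\Delta_h)^2(1+W_h).
\end{equation}
Let $t_h$ be the unique positive root of
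\[
(2+s)^6e^{-s}=\alpha/(1+W_h)^2.
\]
Then $t_h\ge\ell$, and the left side is decreasing beyond $t_h$.

If $\Delta_h(\theta)>t_h$, then \eqref{g} gives
\[
L_h(\theta)=L_h^*e^{-\Delta_h(\theta)}
\le\frac{\alpha\,g_h(\theta)}{(2+\Delta_h(\theta))^4(1+W_h)^2}
\le\frac{\alpha\,g_h(\theta)}{(1+\Gamma_h(\theta))^2}.
\]
List any finite set of records in decreasing order of $v_h$, and let $0=s_0\le s_1\le\cdots$ be the partial sums of $g_h(\theta)$. The $i$th record has $\Gamma_h(\theta)\ge s_i$, and
\[
\sum_i\frac{s_i-s_{i-1}}{(1+s_i)^2}\le\int_0^\infty\frac{ds}{(1+s)^2}=1.
\]
Hence $P_\theta(\theta\notin D_H(t_H))\le\alpha$ for every $\theta$.

For the length, Lemma \ref{shape}(ii) gives $\int L_h\le2e\int_{D_h(1)}L_h$. By \eqref{unity},
\[
E[W_H]\le\frac{R'}{|\Theta|}\sum_hW_h\int L_h
\le\frac{8eR'}{|\Theta|}\sum_h\int_{D_h(1)}L_h\Gamma\le16e^2R'.
\]
By \eqref{solve}, $t_h\le\ell+K\log\ell+K\log(1+W_h)$. Thus $E[t_H]\le\ell+K\log\ell$, and Lemma \ref{shape}(iii) completes the proof.
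\end{proof}

\section{Lower Bounds}

This section shows that the guarantees cannot be improved in two respects, even for the simplest Rasch bank. We take $\Theta=[-1,1]$, the uniform prior, and items of difficulty zero. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

First, the excess in \eqref{ratio} has the right order. The result covers all valid families, Bayesian or not.

\begin{theorem}\label{lower}
In this setting, for every sufficiently small $\alpha$, there are two-stage designs with arbitrarily long first stages for which every valid family $(C_h)$ has a record with
\[
|C_h|\ge\Big(1+\frac{\log\ell}{10\,\ell}\Big)|B_h|.
\]
\end{theorem}

\begin{proof}
The design chooses the length of the second stage so that many credible intervals end near the same ability. The calculation is in Appendix \ref{proofs}.
\end{proof}

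Second, the regions must be allowed to depend on the design. The following is a form of the classical argument on sampling to a foregone conclusion (Armitage, 1961), stated for arbitrary sets. It applies in particular to $B_h$ itself.

\begin{proposition}\label{blind}
In this setting, suppose that $C_h$ is the same function of the record under all designs, and that $|C_h|\le K|B_h|$ for all records and some finite $K$. Then for almost every $\theta$ and every $\delta>0$, there is a design of bounded length with $P_\theta(\theta\in C_H)<\delta$.
\end{proposition}

\begin{proof}
Draw $\theta$ from the prior and give items indefinitely. Let $C_n$ be the set reported after $n$ responses, and let $F$ be the event that $\theta\notin C_n$ for some $n$. By the Bernstein--von Mises theorem for independent Bernoulli trials, almost surely
\[
\liminf_nP(F\mid X_1,\dots,X_n)\ge\liminf_nP(\theta\notin C_n\mid X_1,\dots,X_n)\ge2\{1-\Phi(Kz_\alpha)\}>0.
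\]
The infinite response sequence determines $\theta$ almost surely. By L\'evy's zero--one law, $P(F\mid X_1,\dots,X_n)\to\one_F$, so $P(F)=1$. Hence $P_\theta(F)=1$ for almost every $\theta$. For such a value, stop as soon as $C_n$ excludes it, or else after $J$ items. The coverage at that value tends to zero as $J\to\infty$.
\end{proof}

\section{Concluding Remarks}

Under the Rasch model and Assumption \ref{prior}, arbitrary item selection and stopping can destroy the coverage of a credible set, but they can force only a bounded increase in its size. If the design is known, a small change in the prior gives HPD regions that are valid for every test-taker. The worst-case relative increase in total length is of order $\log\log(1/\alpha)/\log(1/\alpha)$ as $\alpha\to0$, whatever the length of the test.

The results have three limitations. First, the constants are not optimized. For $d=1$, $\alpha=0.05$ and $\eps=1/2$, condition \eqref{t} holds with $t=33$. For a normal-shaped likelihood, this guarantees about 4.2 times the usual length. Second, the construction sums over all records, and we give no efficient algorithm or numerical evaluation. Third, with several traits we bound the volume of a joint region, not its diameter or the length of its projection on one trait.

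We do not know whether the dependence on $J$ in Theorem \ref{main}(c) is necessary. For three or more traits with unrestricted loadings, our method calls for maximal inequalities of Kakeya type, and that case remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abbasi-Yadkori, Y., P\'al, D., \& Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems, 24}.

Adams, R. J., Wilson, M., \& Wang, W.-C. (1997). The multidimensional random coefficients multinomial logit model. \emph{Applied Psychological Measurement, 21}, 1--23.

Armitage, P. (1961). Discussion of ``Consistency in statistical inference and decision'' by C. A. B. Smith. \emph{Journal of the Royal Statistical Society, Series B, 23}, 30--31.

Carleson, L. (1962). Interpolations by bounded analytic functions and the corona problem. \emph{Annals of Mathematics, 76}, 547--559.

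Chang, H.-H., \& Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. \emph{Annals of Statistics, 37}, 1466--1488.

C\'ordoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. \emph{American Journal of Mathematics, 99}, 1--22.

Du, K., Nair, Y., \& Janson, L. (2025). \emph{Bernstein--von Mises for adaptively collected data}. arXiv:2511.06639.

Evans, S. N., Hansen, B. B., \& Stark, P. B. (2005). Minimax expected measure confidence sets for restricted location parameters. \emph{Bernoulli, 11}, 571--590.

Grafakos, L., \& Montgomery-Smith, S. (1997). Best constants for uncentred maximal functions. \emph{Bulletin of the London Mathematical Society, 29}, 60--64.

Howard, S. R., Ramdas, A., McAuliffe, J., \& Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics, 49}, 1055--1080.

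Jessen, B., Marcinkiewicz, J., \& Zygmund, A. (1935). Note on the differentiability of multiple integrals. \emph{Fundamenta Mathematicae, 25}, 217--234.

Lai, T. L., \& Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics, 10}, 154--166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Proceedings of the 36th Conference on Learning Theory}.

Lee, S., \& Li, X. (2026). \emph{On the asymptotics of item selection in multidimensional computerized adaptive testing}. arXiv:2608.00201.

M\"uller, U. K., \& Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{Journal of the American Statistical Association, 111}, 1233--1241.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association, 56}, 549--567.

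Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics, 41}, 1397--1409.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. \emph{American Journal of Mathematics, 106}, 533--547.

Siegmund, D. (1978). Estimation following sequential tests. \emph{Biometrika, 65}, 341--349.

van der Linden, W. J. (1998). Bayesian item selection criteria for adaptive testing. \emph{Psychometrika, 63}, 201--216.

Woodroofe, M. (1992). Estimation after sequential testing: A simple approach for a truncated sequential probability ratio test. \emph{Biometrika, 79}, 347--353.

Yang, H.-H., Wei, C.-M., \& Chen, Y.-C. (2024). \emph{On the consistency of Bayesian adaptive testing under the Rasch model}. arXiv:2412.07170.
\par}

\appendix
\section{Proofs}\label{proofs}

The maximal operator of a family of sets assigns to $f$ and $x$ the supremum of the averages of $|f|$ over the members that contain $x$. We use the following known bounds.

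\begin{theorem}[Maximal inequalities]\label{known}
\leavevmode
\begin{enumerate}[(a)]
\item The maximal operator of all intervals has norm $1+\sqrt2<3$ on $L^2(\R)$ (Grafakos and Montgomery-Smith, 1997).
\item The maximal operator of all axis-parallel boxes has norm at most $3^d$ on $L^2(\R^d)$. This follows by applying (a) in each coordinate (Jessen, Marcinkiewicz and Zygmund, 1935).
\item Fix $\delta>0$ and $N\ge1$. The maximal operator of all $\delta\times N\delta$ rectangles, in all positions and orientations, has norm at most $K\sqrt{\log(2N)}$ on $L^2(\R^2)$, where $K$ is absolute (C\'ordoba, 1977).
\end{enumerate}
\end{theorem}

\begin{lemma}\label{norms}
In cases (a), (b) and (c) of Theorem \ref{main}, Assumption \ref{maximal} holds with $\Lambda=3$, $\Lambda=\{3d(m+d)^3\}^d$ and $\Lambda=K(\log J)^{3/2}$, respectively. Here $K$ depends only on $\Theta$.
\end{lemma}

\begin{proof}
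Extend $f$ by zero outside $\Theta$. In case (a) the likelihood regions are intervals, and Theorem \ref{known}(a) applies.

\emph{Case (b).} Let $u_1,\dots,u_n$, with $n\le m+d$, be the nonzero given vectors together with the coordinate vectors. We show that each likelihood region lies in a parallelepiped of comparable volume whose face normals are among the $u_i$.

Grouping the items by direction writes $\Delta_h$ as a sum of smooth convex functions of $u_i\cdot\theta$. Subtract from each function its tangent at $u_i\cdot\hat\theta_h$, which makes it nonnegative. The tangents add up to
\[
\sum_{j=1}^d\partial_j\Delta_h(\hat\theta_h)(\theta_j-\hat\theta_{h,j}).
\]
Each of these $d$ terms is nonnegative on $\Theta$, because $\hat\theta_h$ minimizes $\Delta_h$ over a box. Assigning them to the coordinate vectors, we obtain
\[
\Delta_h(\theta)=\sum_{i=1}^n\psi_i(u_i\cdot\theta),\qquad\psi_i(u_i\cdot\theta)\ge0\ \text{ on }\Theta.
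\]
Fix $D=D_h(k)$. Let $I_i=\{u_i\cdot\theta:\theta\in D\}$, an interval of length $w_i>0$, and put
\[
P=\{x:u_i\cdot x\in I_i\text{ for all }i\}.
\]
Since the coordinate vectors are included, $P\subset\Theta$. Also $\psi_i\le k$ on $I_i$. Hence $P\subset D_h(nk)$, and $|P|\le n^d|D|$ by Lemma \ref{shape}(i).

For each endpoint of each $I_i$, choose a point of $D$ that attains it. Let $c$ be the average of these $2n$ points. Then $u_i\cdot c$ is at distance at least $w_i/(2n)$ from both endpoints of $I_i$. Choose a set $S$ of $d$ indices that maximizes $|\det(u_i/w_i)_{i\in S}|$. By Cramer's rule, every $u_j/w_j$ is a linear combination of the vectors $u_i/w_i$, $i\in S$, with coefficients in $[-1,1]$. Therefore
\[
\{x:|u_i\cdot(x-c)|\le w_i/(2nd)\text{ for }i\in S\}\subset P.
\]
The left side is a copy, scaled by $1/(nd)$, of the parallelepiped
\[
Q=\{x:u_i\cdot x\in I_i\text{ for }i\in S\}\supset D.
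\]
Thus $|Q|\le(nd)^d|P|\le(n^2d)^d|D|$.

It follows that $Mf\le(n^2d)^d\sum_SM_Sf$. Here $S$ runs over the at most $n^d$ bases among the $u_i$, and $M_S$ is the maximal operator of boxes in the coordinates $(u_i\cdot x)_{i\in S}$. A linear change of variables preserves the operator norm, so Theorem \ref{known}(b) gives $\|Mf\|\le(3dn^3)^d\|f\|$.

\emph{Case (c).} The function $\Delta_h$ is $J$-Lipschitz. Hence $D_h(k)$ contains the image of $\Theta$ under shrinking toward $\hat\theta_h$ by the factor $(1+J\operatorname{diam}\Theta)^{-1}$. In particular, it contains a disc of radius $1/(KJ)$.

Take the smallest rectangle that contains $D_h(k)$ and has a side parallel to a longest chord of that set. By convexity, its area is at most $2|D_h(k)|$. Rounding its side lengths up to powers of two gives area at most $8|D_h(k)|$. Both side lengths lie between $1/(KJ)$ and $K$, so at most $K(\log J)^2$ pairs of side lengths occur. Applying Theorem \ref{known}(c) to each pair and summing the squared norms gives $\|Mf\|^2\le K(\log J)^3\|f\|^2$.
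\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Define $z$ and $z'$ by
\[
\phi(z)/z=20\alpha,\qquad z'=\sqrt{z^2+2\log z}.
\]
Take $\alpha$ so small that $z\ge3$. Then $0<z'-z\le1$ and $z\phi(z')=\phi(z)$. We first fix $\alpha$ and let $n\to\infty$.

\emph{The design.} Put $S_k=\sum_{j\le k}(2X_j-1)$. After $n$ items, compute $y=S_n/\sqrt n$, and let $\sigma$ be the point of $[1/2,1]$ nearest to $-y/z$. Stop after $N=\lceil n/\sigma^2\rceil$ items in total. Put $x=\sigma^2S_N/\sqrt n$.

We express abilities and sets in the local coordinate $\eta=\sqrt n\,\theta/2$, which leaves ratios of lengths unchanged. The likelihood ratio of $\eta$ against zero is
\begin{equation}\label{lr}
\frac{\exp(\eta S_N/\sqrt n)}{\cosh(\eta/\sqrt n)^N}=(1+o(1))\frac{\phi((\eta-x)/\sigma)}{\phi(x/\sigma)},
\end{equation}
uniformly over records and bounded $\eta$. Consider the event
\[
\mathcal G=\{-z<y<-z/2,\ |x-y|<1\}.
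\]
On $\mathcal G$ the variable $x$ is bounded. Log-concavity and \eqref{lr} give a uniform exponential bound on the posterior tails. The posterior of $\eta$ therefore approaches the normal law with mean $x$ and variance $\sigma^2$ in total variation, uniformly on $\mathcal G$. In particular,
\begin{equation}\label{B}
|B_h|\le2z_\alpha\sigma+o(1)\qquad\text{uniformly on }\mathcal G.
\end{equation}

\emph{An unfavorable weight.} Let
\[
w=\one_{[-2z-1,\,2]}+z\,\one_{[-1,\,2]},\qquad\text{so that}\qquad\int_\R w=5z+3\le6z.
\]
On $\mathcal G$ we have $z\sigma=-y$. Hence $x-z\sigma>-2z-1$ and $[x+z\sigma,x+z'\sigma]\subset[-1,2]$. It follows that
\[
w(\eta)\,\phi((\eta-x)/\sigma)\ge\phi(z)\qquad\text{on }I=[x-z\sigma,\,x+z'\sigma].
\]
Suppose that, for infinitely many $n$, some valid family satisfies $|C_h|\le(z+z'-1/z)\sigma$ for every record in $\mathcal G$. Then $|I\setminus C_h|\ge\sigma/z$ on $\mathcal G$. By validity, Fubini's theorem and \eqref{lr},
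\begin{equation}\label{miss}
6z\alpha\ge\int_\R w(\eta)P_\eta(\eta\notin C_H)\,d\eta
\ge(1-o(1))\frac{\phi(z)}z\,E_0\left[\one_{\mathcal G}\frac\sigma{\phi(x/\sigma)}\right].
\end{equation}

Under $\eta=0$, Donsker's theorem shows that $(y,x)$ converges in law to $(Y_1,\sigma^2Y_{1/\sigma^2})$. Here $Y$ is a standard Brownian motion, and $\sigma$ is the same continuous function of $Y_1$. The quantity inside the expectation in \eqref{miss} is a nonnegative lower semicontinuous function of $(y,x)$. The lower limit of the expectation is therefore at least its Brownian value.

Let $Q_\eta$ be the law of Brownian motion with drift $\eta$. At the bounded stopping time $1/\sigma^2$, its likelihood ratio against $Q_0$ is $\phi((\eta-x)/\sigma)/\phi(x/\sigma)$. The integral of this ratio over $\eta$ is $\sigma/\phi(x/\sigma)$. The Brownian value thus equals $\int_\R Q_\eta(\mathcal G)\,d\eta$.

Under the measure $Q_\eta\,d\eta$, the variable $y$ has Lebesgue distribution. Given $y$, the drift is normal with mean $y$ and variance one, so $x-y$ is normal with mean zero and variance $1-\sigma^2\le1$. Therefore
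\[
\int_\R Q_\eta(\mathcal G)\,d\eta\ge\frac z2\{2\Phi(1)-1\}\ge\frac z3.
\]
Now \eqref{miss} gives $6z\alpha\ge20z\alpha/3$, a contradiction.

\emph{Conclusion.} By \eqref{B}, for all large $n$ every valid family has a record with
\[
\frac{|C_h|}{|B_h|}\ge\frac{z+z'-1/z}{2z_\alpha}-o(1).
\]
As $\alpha\to0$, Mills' ratio gives $\alpha\sim2\phi(z_\alpha)/z_\alpha$. Hence $z_\alpha-z=O(1/z)$ and $z^2\sim2\ell$. Also $z'-z=(\log z+o(1))/z$. It follows that
\[
\frac{z+z'-1/z}{2z_\alpha}=1+\frac{\log z+O(1)}{2z^2}=1+(1+o(1))\frac{\log\ell}{8\ell}.
\]
Taking first $\alpha$ small and then $n$ large proves the theorem.
\end{proof}

\end{document}
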